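# Safe learning with vector-valued Lipschitz constraints: how far and how fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning algorithms that rely on a Lipschitz constant reduce a vector-valued constraint to its norm. We show that this loses both reach and speed. For finite parameter sets, Euclidean Lipschitz bounds, and obstacles made of balls, we determine the largest set that can be explored with vanishing risk. A Nadaraya–Watson estimator with optimized weights explores this set up to a chosen margin. It can be exponentially larger than the reachable set of CoLSafe.

We then determine the cost in terms of the dimension $d\ge2$, the ratio $k$ of the Lipschitz constant to the accuracy, and the slack in the Lipschitz bound. If the reward is a known Lipschitz function of the measured vector, the optimal number of evaluated parameters, in the worst case over finite subsets of the unit ball, falls from order $k^d$ to order $k^{(d+1)/2}$ as the slack vanishes. For certifying a ball whose twofold enlargement has safety margin $\varepsilon$, the optimal number of noisy experiments falls from $\varepsilon^{-(d+2)}$ to $\varepsilon^{-4+4/(d+2)}$, up to logarithms. The algorithms do not know the slack and are safe for all maps that obey the Lipschitz bound.

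## I. Introduction

Tuning a controller on a physical system requires experiments that are themselves safe. SafeOpt [2], [3] meets this requirement by growing a set of certified parameters from a safe seed. Baumann et al. [1] obtain comparable guarantees from a Lipschitz constant alone, using the inexpensive Nadaraya–Watson estimator. Their algorithm, CoLSafe, also admits vector-valued constraints $\|g(a)\|\ge c$, which keep a robot out of a region in space. In their simulations it is more conservative than SafeOpt. This raises two questions: how far can any algorithm safely go under these assumptions, and how many experiments does it need?

CoLSafe certifies a parameter using only the norm of its estimate of $g$. The vector carries more information. A Lipschitz bound limits the change of all components together, so motion observed along an obstacle is unavailable for motion toward it. The effect is strongest when the bound is nearly attained. This happens, for instance, when the parameters are commanded way-points, $g$ collects the positions reached by an accurate tracking controller, and a gain bound close to one is known.

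We quantify the effect in three results.

1. **Reach.** For finite parameter sets, the largest set that can be explored with vanishing risk results from exchanging two quantifiers in the reachability operator of [1]. We give an algorithm that explores it up to a chosen margin, and a converse for all algorithms (Theorem 1).
2. **Evaluated parameters.** Suppose that reward and safety are known functions of one measured vector, and that the squared Lipschitz bound has relative slack at most $s$. On subsets of the unit ball, the same algorithm evaluates $O(k^d(s+1/k)^{(d-1)/2})$ parameters. This is optimal in the worst case over such subsets, also when the slack depends on the direction (Theorem 2).
3. **Noisy experiments.** Safely certifying a ball whose twofold enlargement has margin $\varepsilon=L/k$ takes $\sigma^2\varepsilon^{-2}\bigl(k^ds^{d^2/(2d+2)}+k^{2d/(d+2)}\bigr)$ experiments, up to logarithms and dimension-dependent constants (Theorem 3). Here $L$ is the Lipschitz constant and $\sigma>0$ the noise level. At $s=0$, the exponent of $1/\varepsilon$ is below four in every dimension. Measurements of the norm alone require the exponent $d+2$ on the same problem.

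The savings in the last two results are large only if the Lipschitz bound is nearly attained in several directions.

## II. Related work

The reachability operator goes back to [2], [3]. For scalar constraints, [3] describes its closure as the best that safe exploration can achieve. Fiedler et al. [4] base safety on Lipschitz continuity and bounded noise, and Murali et al. [5] extend CoLSafe to Markov decision processes. Both use scalar certificates.

Our estimator combines classical ingredients. The variance identity behind Lemma 1 is the core of standard proofs of Kirszbraun's extension theorem [6], [7]. The same weighted balls enclose an intersection of balls in [8], and Kirszbraun extensions are computed for regression in [9]. Optimizing the weights of a linear smoother is established in system identification [10].

The closest complexity result is due to Baran and Demaine [11]. They use the geometry of a vector-valued Lipschitz curve to find its nearest point to the origin with a nearly instance-optimal number of queries. They have one parameter, no noise, and no safety requirement. Certified optimization of scalar Lipschitz functions is studied in [12], [13], and the limits of adaptation for scalar confidence intervals in [14].

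Square-root stability of near-isometries, which underlies Lemma 4, is classical [15]. So is the halving of the dimension in convex approximation [16]. We are not aware of earlier versions of Theorems 1–3.

## III. Problem setting

A policy is specified by a parameter $a\in\mathcal A\subset\mathbb R^d$. The set $\mathcal A$ is finite, except in Sec. IV-D. Running the policy produces outputs $g_i(a)\in\mathbb R^{m_i}$ for $i=1,\dots,q$, and we put $m=\max_i m_i$. All norms are Euclidean, and $B(x,r)$ denotes a closed ball.

Each output has a known obstacle $O_i$, which is a finite and possibly empty union of open balls. A parameter is *safe* if $g_i(a)\notin O_i$ for all $i$. The reward is $f=\varphi\circ g_1$, where $\varphi$ is known and 1-Lipschitz.

**Remark 1.** The setting of [1] has $m_1=1$, $\varphi(z)=z$, $O_1=\varnothing$, and $O_i=\{\|z\|<c_i\}$ for $i\ge2$. With $q=1$, one measured position determines both the reward and safety.

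**Assumption 1.** A nonempty set $S_0\subseteq\mathcal A$ of safe parameters is given.

**Assumption 2.** An experiment at $a$ returns $g_i(a)+\omega_i$ for all $i$. Conditionally on the past, $\mathbb E\,e^{\langle\gamma,\omega_i\rangle}\le e^{\sigma^2\|\gamma\|^2/2}$ for all $\gamma$.

**Assumption 3.** Every $g_i$ is $L$-Lipschitz, and $L$ is known.

An algorithm, possibly randomized, is *$\delta$-safe* if the following holds for all maps satisfying Assumptions 1 and 3: with probability at least $1-\delta$, every parameter that it tries or returns is safe. In lower bounds, the noise is i.i.d. with a fixed law that does not depend on the maps. The symbols $C_d,c_d,k_d$ denote positive constants that depend only on $d$ and may change between occurrences.

## IV. Safe and optimal learning from vectors

We first introduce the estimator, then the algorithm, and then the bounds on its cost. All proofs are in Sec. VII.

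### A. Nadaraya–Watson estimator

To *evaluate* a parameter with accuracy $\Delta$ means to average

$$n(\Delta,\delta')=1+\left\lfloor 8\sigma^2\Delta^{-2}\ln(5^m/\delta')\right\rfloor\tag{1}$$

experiments there. The error of each output then exceeds $\Delta$ with probability at most $\delta'$.

Fix one output $g$, and suppose that estimates $\hat g(y)$ are available on a finite nonempty set $X$. For nonnegative weights $w_y$ that sum to one, define

$$\mu_w=\sum_{y\in X}w_y\hat g(y),\qquad 
\beta_w^2(a)=\sum_{y\in X}w_y\bigl(L\|a-y\|+\Delta\bigr)^2-\sum_{y\in X}w_y\|\hat g(y)-\mu_w\|^2.\tag{2}$$

Kernel weights give the usual Nadaraya–Watson estimate, and dropping the last sum gives the usual type of bias bound. We keep that sum and leave the weights free.

**Lemma 1.** If $\|\hat g(y)-g(y)\|\le\Delta$ on $X$, then $\|g(a)-\mu_w\|\le\beta_w(a)$ for all $a$ and $w$. If $\Delta=0$, then for every $o$,

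$$\sup_w\bigl(\|\mu_w-o\|-\beta_w(a)\bigr)_+=\min_{\tilde g}\|\tilde g(a)-o\|,$$

where $\tilde g$ ranges over all $L$-Lipschitz maps that agree with the data.

Thus, with exact data, no method certifies a larger distance from an obstacle ball.

### B. The algorithm

The algorithm keeps three sets $X\subseteq D\subseteq S$. Parameters in $S$ are certified, those in $D$ have estimates with error at most $\bar\beta/2$, and those in $X$ have been evaluated. For a parameter $a$ and a ball $U$ of $O_i$ with radius $c_U$, put

$$P(a,U)=U\cap\bigcap_{y\in D}B\bigl(\hat g_i(y),\,L\|a-y\|+\tfrac32\bar\beta\bigr).\tag{3}$$

**Lemma 2.** There is a test that accepts whenever $P(a,U)$ is empty, and that does not accept while $P(a,U)$ contains an open ball of radius $\frac12\min(\bar\beta,c_U)$. For fixed $d$ and $m$, maintaining it while $D$ grows takes $O(|\mathcal A|\ln(2+c_U/\bar\beta))$ real arithmetic operations in total.

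**Algorithm 1.** The inputs are $\bar\beta>0$, $\delta\in(0,1)$, and $\tau\in(0,1]$.

1. Set $\Delta=\bar\beta\sqrt\tau/8$, $S=S_0$, and $X=D=\varnothing$.
2. While $S\ne D$:
   - Choose any $a\in S\setminus D$.
   - If $X\ne\varnothing$ and $\min_w\beta_w^2(a)\le\bar\beta^2/4$ for every output, store the corresponding $\mu_w$ as the estimates at $a$.
   - Otherwise, average $n(\Delta,\delta/(q|\mathcal A|))$ experiments at $a$, store the averages, and add $a$ to $X$.
   - Add $a$ to $D$. Add to $S$ every parameter whose tests have accepted for all obstacle balls.
3. Return a maximizer $\hat a$ of $\varphi(\hat g_1(a))$ over $D$.

To state the guarantees, define

$$K_{\bar\beta}(S)=S\cup\bigl\{a\in\mathcal A:\ \forall i\ \ \forall z\in O_i\ \ \exists y\in S:\ \|g_i(y)-z\|>L\|a-y\|+2\bar\beta\bigr\}.\tag{4}$$

Let $\bar K_{\bar\beta}$ be the limit of its iterates from $S_0$. The reachable set $\bar R_{\bar\beta}$ of [1] results when the last two quantifiers are exchanged, so that one $y$ must exclude a whole obstacle. Hence $\bar R_{\bar\beta}\subseteq\bar K_{\bar\beta}$.

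**Theorem 1.** Let Assumptions 1–3 hold.

1. *Safety and optimality.* With probability at least $1-\delta$, Algorithm 1 certifies only safe parameters, stops with $\bar K_{\bar\beta}\subseteq S$, and returns $\hat a$ with $f(\hat a)\ge\max_{\bar K_{\bar\beta}}f-\bar\beta$.
2. *Computation.* Let there be $J$ obstacle balls, of radius at most $c$. For fixed $d$ and $m$, the whole run takes $O\bigl(|\mathcal A|^2(q+J\ln(2+c/\bar\beta))\bigr)$ real arithmetic operations, apart from averaging and evaluating $\varphi$.
3. *Converse.* Every $\delta$-safe algorithm tries or returns a parameter outside $\bar K_0$ with probability at most $\delta\,|\mathcal A\setminus\bar K_0|$.

**Remark 2.** Suppose that no set $\bigcap_{y\in S}B(g_i(y),L\|a-y\|)$ touches a ball of $O_i$ without entering it. For given maps and centers, this excludes finitely many radii. Compactness and finiteness of $\mathcal A$ then give $\bar K_{\bar\beta}=\bar K_0$ for all sufficiently small $\bar\beta$.

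### C. Number of evaluated parameters

From now on, let $q=1$, $d\ge2$, $\delta\le1/4$, and $k=L/\bar\beta\ge1$. Suppose that the true map happens to satisfy

$$\|g(a)-g(a')\|\ge\|\Lambda(a-a')\|\quad\text{for all }a,a'\in\mathcal A,\tag{5}$$

where the $d\times d$ matrix $\Lambda$ has singular values $0\le\ell_1\le\dots\le\ell_d\le L$. We call $s_j=1-\ell_j^2/L^2$ the *slack* in direction $j$. The algorithm does not know $\Lambda$, and $\Lambda=0$ is always admissible.

**Theorem 2.** Let $N(\tau)=k^d\prod_{j=1}^{d-1}\sqrt{s_j+\tau}$.

1. *Upper bound.* Let $\mathcal A\subset B(0,1)$, let Assumptions 1–3 and (5) hold, and let $1/k\le\tau\le1$. With probability at least $1-\delta$, Algorithm 1 meets the guarantees of Theorem 1 and evaluates at most $C_dN(\tau)$ parameters.
2. *Lower bound.* For every such $\Lambda$ and $k\ge k_d$, there is a problem with a finite $\mathcal A\subset B(0,1)$, one seed, $m=d+1$, one constraint $\|g\|\ge c$, and an affine $g$ satisfying (5), with the following property. Suppose that a $\delta$-safe algorithm returns $\hat a$ with $f(\hat a)\ge\max_{\bar R_{\bar\beta}}f-2\bar\beta$ with probability at least $1-\delta$. Then it evaluates at least $c_dN(1/k)$ distinct parameters in expectation, even without noise.

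The optimal order is thus $k^d$ for $\Lambda=0$ and $k^{(d+1)/2}$ for $\Lambda=LI$. The smallest slack $s_d$ does not appear. A linear scalar output has rank at most one and therefore gains nothing in this bound.

**Remark 3.** The proof applies separately to any subset of $\mathcal A$ on which (5) holds, and separately to each output. For piecewise bounds of the form (5), or for $q>1$, the upper bounds add up.

### D. Number of noisy experiments

Each evaluation in Theorem 2 takes about $\sigma^2/(\tau\bar\beta^2)$ experiments. Under noise it is better to measure a few distant parameters very accurately and the others coarsely. We determine the resulting rate for certifying a region.

Let $\mathcal A=B(0,2)$ and $S_0=\{0\}$. A *certifier* is an algorithm that may stop and declare $B(0,1)$ safe. For every $L$-Lipschitz $g$ with safe seed, it must, with probability at least $1-\delta$, make no unsafe experiment and no false declaration. For $s\in[0,1]$, let $\mathcal G_s$ consist of the $L$-Lipschitz maps that satisfy (5) with $\Lambda=\sqrt{1-s}\,LI$ and stay at distance at least $\bar\beta$ from the obstacle on $\mathcal A$.

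**Theorem 3.** Let $F(s)=k^ds^{d^2/(2d+2)}+k^{2d/(d+2)}$.

1. *Upper bound.* Under Assumption 2, there is a certifier that does not depend on $s$ and has the following property. On every $g\in\mathcal G_s$, with probability at least $1-\delta$, it declares safety after at most
$$C_dF(s)\Bigl(1+\frac{\sigma^2}{\bar\beta^2}\bigl(m+\ln(k/\delta)\bigr)\Bigr)$$
experiments. It also returns an estimate of $g$ with uniform error at most $\bar\beta$ on $B(0,1)$.
2. *Lower bound.* Let $k\ge k_d$ and $m=d+1$, and let the noise be $\mathcal N(0,\sigma^2I)$. There are a constraint $\|g\|\ge c$ and an affine $g\in\mathcal G_s$ on which every certifier that declares with probability at least $1-\delta$ uses at least $c_dF(s)\sigma^2\bar\beta^{-2}\ln(1/\delta)$ experiments in expectation.
3. *Norm measurements.* If experiments return only $\|g(a)\|$ plus $\mathcal N(0,\sigma^2)$ noise, the lower bound holds on the same $g$ with $k^d$ in place of $F(s)$.

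The first two bounds agree up to a constant when $m=d+1$, $\bar\beta\le\sigma$, and $\delta\le1/k$.

## V. Evaluation

We evaluate Theorem 1 on three analytic examples, all with $L=1$.

### A. Exponentially larger reach

Let $\mathcal A=\{0,1\}^d$, $S_0=\{0,e_1,\dots,e_d\}$, and $g(a)=(\theta a,c+t)$, with the constraint $\|g\|\ge c$. Fix any $\theta\in(0,1]$, and choose $t\in(0,1)$ and $\bar\beta>0$ with $t^2+\theta^2/2\ge(1+2\bar\beta)^2$. For large $c$, we have $\|g\|-c<1$ everywhere. Hence $\bar R_{\bar\beta}=S_0$, and the same holds for $\bar\beta=0$.

A vertex with at least two ones has two neighbors $y,y'$ with fewer ones. For every $z$ in the obstacle,

$$\tfrac12\|g(y)-z\|^2+\tfrac12\|g(y')-z\|^2=\bigl\|\tfrac12(g(y)+g(y'))-z\bigr\|^2+\tfrac12\theta^2>(1+2\bar\beta)^2.$$

By induction, $\bar K_{\bar\beta}=\mathcal A$. Algorithm 1 thus reaches $2^d$ parameters, whereas $\bar R_{\bar\beta}$ has $d+1$. The Lipschitz bound need not be tight for this.

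### B. Disconnected safe regions

A single norm constraint does not permit a jump between safe regions. Let $g$ be 1-Lipschitz on a compact convex set containing $\mathcal A$. Let $W$ consist of the parameters that share a connected component of $\{\|g\|\ge c\}$ with a seed, and let $a\notin W$ be safe.

By compactness, for small $\eta>0$ the component of $\{\|g\|>c-\eta\}$ containing $a$ misses $W$. On that component, replace $g$ by its projection onto $B(0,c-\eta)$. The two maps agree on the boundary of the component, so the result is 1-Lipschitz. It equals $g$ on $W$ and is unsafe at $a$. Hence $K_0(W)=W$ and $\bar K_0\subseteq W$.

### C. Randomization

The factor $|\mathcal A\setminus\bar K_0|$ in the converse is necessary. Take $d=1$, no noise, $S_0=\{-1,1\}$, $g(a)=(a/2,0)$, and $n$ further parameters in $(-1/2,1/2)$. For each of these, let $z_a$ be the point in the upper half-plane at distance $1+a$ from $g(-1)$ and $1-a$ from $g(1)$. Place a small obstacle ball at every $z_a$. Then $\bar K_0=S_0$.

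All $z_a$ lie on one ellipse. A 1-Lipschitz map that agrees with $g$ on $S_0$ and takes the value $z_a$ at $a$ is affine on either side of $a$. It therefore maps the other parameters strictly inside the ellipse. By compactness, for small enough balls, a map that agrees with $g$ on $S_0$ makes at most one parameter unsafe. Checking the two seed values and then trying a uniformly random further parameter is thus $1/n$-safe, and on $g$ it always leaves $\bar K_0$.

## VI. Conclusion

For vector-valued Lipschitz constraints on finite parameter sets, the reachable set used so far is not the largest one that can be explored safely. We identified the largest one and showed that a Nadaraya–Watson estimator explores it up to a chosen margin. The cost is governed by the slack in the Lipschitz bound, which the data reveal without being assumed.

Two limitations remain. The constants depend on the dimension and have not been optimized or tested numerically. Also, Theorem 2 is sharp for the number of distinct parameters, while Theorem 3 is sharp for noisy experiments on an unobstructed region. We have not determined the optimal number of noisy experiments for arbitrary parameter sets and obstacles.

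## VII. Proofs

We use Kirszbraun's theorem [6]: an $L$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^m$ has an $L$-Lipschitz extension to $\mathbb R^d$. For weights $w$, vectors $v_y$ with weighted mean $\bar v$, and any $z$, we also use

$$\operatorname{Var}_w(v)=\sum_yw_y\|v_y-z\|^2-\|\bar v-z\|^2=\tfrac12\sum_{y,y'}w_yw_{y'}\|v_y-v_{y'}\|^2.\tag{6}$$

To verify (1), take a $1/2$-net of the unit sphere with at most $5^m$ points. An error of norm above $\Delta$ has inner product above $\Delta/2$ with some net point. For each net point, this has conditional probability at most $e^{-n\Delta^2/(8\sigma^2)}$.

### A. Proof of Lemma 1

Put $r_y=L\|a-y\|+\Delta$. By (6),

$$\Phi(z,w):=\sum_yw_y\bigl(\|z-\hat g(y)\|^2-r_y^2\bigr)=\|z-\mu_w\|^2-\beta_w^2(a).\tag{7}$$

Every summand is nonpositive at $z=g(a)$. This proves the first claim and the inequality "$\le$" in the second.

Let $\Delta=0$. By Kirszbraun's theorem, the possible values $\tilde g(a)$ form the set $C=\bigcap_yB(g(y),r_y)$. Take $0\le c<\operatorname{dist}(o,C)$. Then $\max_w\Phi(z,w)>0$ on the compact set $B(o,c)$. Since $\Phi$ is convex in $z$ and affine in $w$, the minimax theorem gives one $w$ with $\Phi(\cdot,w)>0$ on this whole set. Hence $\|\mu_w-o\|-\beta_w(a)>c$. ∎

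### B. Proof of Lemma 2

We use the following fact [18]. Any half of an ellipsoid in $\mathbb R^m$, cut through its center, lies in an explicitly computable ellipsoid whose volume is at most $e^{-1/(2m+2)}$ times that of the original.

Maintain an ellipsoid containing $P(a,U)$, initially the closure of $U$. While its center lies outside one of the balls in (3), cut through the center, keeping the side that contains this ball. Accept once the volume is below that of a ball of radius $\frac12\min(\bar\beta,c_U)$. If the center lies in $P(a,U)$, pause until $D$ grows.

The test cannot pause when $P(a,U)$ is empty. It cannot accept while $P(a,U)$ contains a ball of the stated radius. There are $O(\ln(2+c_U/\bar\beta))$ cuts, and each center is compared with each ball at most once. ∎

### C. Proof of Theorem 1

*1) Safety.* With probability at least $1-\delta$, all evaluations have error at most $\Delta$. We work on this event. By Lemma 1, all estimates on $D$ then have error at most $\bar\beta/2$.

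Suppose that $g_i(a)\in U$. Then $P(a,U)\supseteq U\cap B(g_i(a),\bar\beta)$. Shrinking $U$ about $g_i(a)$ to radius $\frac12\min(\bar\beta,c_U)$ gives a ball inside this intersection. Hence $a$ is never certified.

*2) Optimality.* Each iteration enlarges $D$, so the algorithm stops, and then $S=D$. Suppose that $a\in K_{\bar\beta}(D)\setminus D$. For all $i$ and $z\in O_i$, some $y\in D$ satisfies

$$\|\hat g_i(y)-z\|>L\|a-y\|+\tfrac32\bar\beta.$$

All sets $P(a,U)$ are therefore empty and $a\in S$, a contradiction. Since (4) is monotone in $S$, we obtain $\bar K_{\bar\beta}\subseteq D$. The estimated rewards have error at most $\bar\beta/2$, which gives the bound on $f(\hat a)$.

*3) Computation.* By (7) and the minimax theorem,

$$\min_w\beta_w^2(a)=\max_z\min_{y\in X}\bigl(r_y^2-\|z-\hat g(y)\|^2\bigr),$$

and the unique maximizer is $\mu_w$ for the optimal $w$. The right-hand side maximizes $t-\|z\|^2$ subject to the linear constraints $t\le r_y^2-\|\hat g(y)\|^2+2\langle z,\hat g(y)\rangle$. A convex quadratic program with a fixed number of variables can be solved in time linear in the number of constraints [17]. There are at most $q|\mathcal A|$ such programs and $J|\mathcal A|$ tests. Lemma 2 completes the count.

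*4) Converse.* Let $a\notin\bar K_0=K_0(\bar K_0)$. There are $i$ and $z\in O_i$ with $\|g_i(y)-z\|\le L\|a-y\|$ for all $y\in\bar K_0$. Kirszbraun's theorem gives an $L$-Lipschitz map that agrees with $g_i$ on $\bar K_0$ and equals $z$ at $a$. Replace $g_i$ by this map. The seed remains safe.

Consider the event that $a$ is the first parameter outside $\bar K_0$ to be tried or returned. It has the same probability in both problems, and it is a safety violation in the modified one. Its probability is thus at most $\delta$. Summing over $a$ proves the claim. ∎

### D. Proof of Theorem 2

Here and in Sec. VII-E, we multiply parameters by $k$ and divide outputs by $\bar\beta$. Then $L=\bar\beta=1$, the unit ball becomes $B(0,k)$, and $\Lambda$ and $\sigma$ become $\Lambda/L$ and $\sigma/\bar\beta$.

We will show that every evaluated parameter lies well inside an ellipsoid that contains no earlier one. The next lemma counts such sequences.

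**Lemma 3.** Let $H\ge1$, and let $u_1,\dots,u_N$ lie in a box of volume $V$ whose sides are at least $H$. Suppose that for every $n$ there is $r_n$ with $\|r_n\|\le H$ and

$$\|u_l-u_n\|^2-2\langle r_n,u_l-u_n\rangle\ge1\quad\text{for all }l<n.\tag{8}$$

Then $N\le C_dHV$.

*Proof.* The points with $\|r_n\|\le1$ have mutual distance at least $\sqrt2-1$, so there are at most $C_dV$ of them. Group the remaining points by $R<\|r_n\|\le2R$, where $R\in\{1,2,4,\dots\}$ and $R<H$. Within one group, put

$$E_n=B(u_n,R/2)\setminus\bigcup_{l<n}B(u_l,R/2).$$

These sets are disjoint and lie in a box of volume at most $2^dV$. We claim that each has volume at least $c_d/R$.

Translate $u_n$ to the origin, write $r_n=\rho e$ with $\|e\|=1$, and put $h=1/(6R)$. By (8), every earlier point has distance at least $\sqrt{\rho^2+1}\ge\rho+h$ from $r_n$. Consider the cylinder of points $b=te+b^\perp$ with $b^\perp\perp e$ and

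$$R/2-h/2\le t\le R/2-h/4,\qquad\|b^\perp\|^2\le Rh/8=1/48.$$

Such points satisfy $\|b\|^2\le(R/2-h/4)^2+Rh/8\le R^2/4$. Since $\rho-t\ge R/2$, they also satisfy

$$\|b-r_n\|\le\rho-t+\frac{\|b^\perp\|^2}{2(\rho-t)}\le\rho-\frac R2+\frac{5h}8.$$

Their distance from every earlier point therefore exceeds $R/2$. The cylinder lies in $E_n$, which proves the claim. The group has at most $C_dRV$ members, and summing over $R$ gives the result. ∎

*1) Upper bound.* We work on the event from Sec. VII-C. Let $x$ be an evaluated parameter other than the first, and let $w$ be weights on the earlier ones, with mean $\bar y$. Put $A=\sum_yw_y\|y-x\|^2$.

The first sum in (2) is at most $(\sqrt A+\Delta)^2$. The weighted standard deviations of $\hat g$ and $g$ differ by at most $\Delta$, and $\operatorname{Var}_w(g)\le A$. Therefore,

$$\beta_w^2(x)\le A-\operatorname{Var}_w(g)+4\Delta\sqrt A+\Delta^2.$$

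By (5) and (6),

$$\operatorname{Var}_w(g)\ge\sum_yw_y\|\Lambda(y-x)\|^2-\|\bar y-x\|^2.$$

Moreover, $\Delta=\sqrt\tau/8$ gives $4\Delta\sqrt A+\Delta^2\le\tau A+5/64$. Let $M=(1+\tau)I-\Lambda^\top\Lambda$ and $\|v\|_M^2=v^\top Mv$. The eigenvalues of $M$ are $s_j+\tau$. Since $x$ was evaluated, $\beta_w^2(x)>1/4$ for all $w$, and hence

$$\sum_yw_y\|y-x\|_M^2+\|\bar y-x\|^2\ge\tfrac18\quad\text{for all }w.\tag{9}$$

Choose $w$ to minimize the left-hand side and put $p=x-\bar y$. First-order optimality gives, for every earlier $y$,

$$\|y-x\|_M^2-2\langle p,y-x\rangle\ge\tfrac18+\|p\|^2.$$

If $\|p\|>1$, divide this inequality by $\|p\|$ and use $\|y-x\|_M^2\ge0$. In either case we obtain a vector $p$ with $\|p\|\le1$ and

$$\|y-x\|_M^2-2\langle p,y-x\rangle\ge\tfrac18\quad\text{for every earlier }y.$$

In the coordinates $u=\sqrt8M^{1/2}a$, this is (8) with $r=\sqrt8M^{-1/2}p$ and $H=\sqrt{8/(s_d+\tau)}\ge2$. The parameters lie in a box with sides $2k\sqrt{8(s_j+\tau)}$. These are at least $H$ because $\tau\ge1/k$. Lemma 3 now bounds their number by $C_dN(\tau)$.

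*2) Lower bound.* We construct a safe map and an unsafe map that can be joined across any edge of a long curve.

Rotate the coordinates so that $\Lambda^\top\Lambda$ is diagonal. Put $\theta_j=\max(\sqrt{1-s_j},1/\sqrt2)$ and $\Theta=\operatorname{diag}(\theta_j)$, so that $1-\theta_j^2\ge s_j/2$. With $c=3k^2$, define

$$\psi(a)=a_d+\frac1k\sum_{j<d}a_j^2,\qquad g(a)=(\Theta a,\ c+3),\qquad\tilde g(a)=\bigl(\Theta a-\Theta^{-1}\nabla\psi(a),\ c-1\bigr).$$

For $k\ge4$, both maps are affine and 1-Lipschitz, and $g$ satisfies (5). On $B(0,k)$ we have $\|\Theta^{-1}\nabla\psi\|^2\le10$. Thus $\|\tilde g\|^2\le4k^2+(c-1)^2<c^2$, and $\tilde g$ is unsafe everywhere on this ball.

Introduce the coordinates $\xi_j=\sqrt{s_j+1/k}\;a_j/8$ for $j<d$ and $\xi_d=\psi(a)/16$. Using

$$\langle\nabla\psi(x),x-y\rangle=\psi(x)-\psi(y)+\frac1k\sum_{j<d}(x_j-y_j)^2,$$

we obtain

$$\|x-y\|^2-\|\tilde g(x)-g(y)\|^2\ge32\sum_{j<d}\bigl(\xi_j(x)-\xi_j(y)\bigr)^2+32\bigl(\xi_d(x)-\xi_d(y)\bigr)-26.\tag{10}$$

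The right-hand side is positive whenever $\xi_d(x)\ge\xi_d(y)$ and $\|\xi(x)-\xi(y)\|_\infty\ge1$.

The region given by $0\le a_j\le k/(2\sqrt d)$ for $j<d$ and $0\le\psi\le k/2$ lies in $B(0,k)$. In the coordinates $\xi$, it is a box with $T+1\ge c_dN(1/k)$ integer points. Join these points by a Hamiltonian lattice path that completes each layer $\xi_d=0,1,\dots$ before entering the next. Let $\Gamma:[0,T]\to B(0,k)$ be the corresponding curve, with lattice points at integer times.

Let $\mathcal A$ be a finite subset of the curve that contains the lattice points and has consecutive distances at most one. Put $S_0=\{\Gamma(0)\}$ and $\varphi(z)=z_d$. Since $\|g\|\ge c+3$, we have $\bar R_{\bar\beta}=\mathcal A$.

Some parameter has $a_d\ge k/2-16$, so every 2-optimal parameter has $\psi\ge k/2-19$. The first half of the curve has $\psi\le k/4+16$. For large $k$, a successful algorithm must therefore return a point beyond $\Gamma(T/2)$.

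Fix an integer $n\ge0$ with $n+1\le T/2$. The arcs $\Gamma[0,n]$ and $\Gamma[n+1,T]$ are disjoint unions of lattice edges and vertices. Their $\ell_\infty$ distance in the coordinates $\xi$ is thus at least one. By (10), the map equal to $g$ on the first arc and to $\tilde g$ on the second is 1-Lipschitz. Extend it to a map $g_n$ on $\mathcal A$ by Kirszbraun's theorem.

Consider the event that the algorithm tries or returns a point of the second arc before any experiment on the open edge between the arcs. It has the same probability under $g$ and $g_n$, and hence probability at most $\delta$. Under $g$, this open edge therefore contains an evaluated parameter with probability at least $1-2\delta\ge1/2$. Summing over $n$ proves the bound. ∎

### E. Proof of Theorem 3

For a 1-Lipschitz map, define the *deficit* $e(x,y)=\|x-y\|-\|g(x)-g(y)\|$ and put $Q(x,y)=\|x-y\|^2-\|g(x)-g(y)\|^2$. Then

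$$0\le\|x-y\|\,e(x,y)\le Q(x,y)\le2\|x-y\|\,e(x,y).$$

If $x=\sum_yw_yy$, identity (6) gives

$$\sum_yw_yQ(x,y)+\Bigl\|g(x)-\sum_yw_yg(y)\Bigr\|^2=\tfrac12\sum_{y,y'}w_yw_{y'}Q(y,y').\tag{11}$$

The next lemma shows that measurements at $2d$ anchors bound all deficits in a region.

**Lemma 4.** Let $g$ be 1-Lipschitz on $B(b,R)$, and let $Y=\{b\pm Re_j:1\le j\le d\}$. If all deficits on $Y$ are at most $\eta$, then all deficits on $B(b,R/(4\sqrt d))$ are at most $24d^{3/2}\eta$.

*Proof.* Take $b=0$. On $Y\times Y$ we have $Q\le4R\eta$. Every $x$ with $\|x\|_1\le R/2$ is a convex combination of $Y$ with all weights at least $1/(4d)$. By (11), $Q(x,y)\le8dR\eta$ for $y\in Y$.

For two such points, write $x=\frac13x'+\frac23x''$, where $\|x''\|_1\le R$. Applying (11) to $Y\cup\{x'\}$ gives $Q(x,x')\le12dR\eta$.

Finally, extend the segment between two points of $B(0,R/(4\sqrt d))$ to a chord of $B(0,R/(2\sqrt d))$. By Lipschitz continuity, extending a segment cannot decrease its deficit. The chord has length at least $R/(2\sqrt d)$, so its deficit is at most $24d^{3/2}\eta$. ∎

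*1) Upper bound.* We describe an attempt with a parameter $1\le\rho\le k^{d/(d+2)}$. Put $R=\rho^{1+2/d}$, so that $\rho\le R\le\min(k,\rho^2)$.

Take the $O((k/R)^d)$ lattice cubes of side $R/(8d)$ that meet $B(0,k)$. In each cube, choose a point $b\in B(0,k)$ and use the anchors $b\pm Re_j$. These lie in $\mathcal A$. Subdivide each cube by the coarsest regular grid with spacing at most $\gamma\rho$, where $\gamma$ depends only on $d$ and is fixed below. There are $O((k/\rho)^d)$ grid points in total. We argue on the event that every evaluation meets its accuracy.

*Step 1: walking.* Connect the seed to all anchors, and to the vertices of one corner grid cell in each cube. This takes $O((k/R)^d)$ segments of length $O(R)$. Follow them in steps of length at most $1/2$, evaluating with accuracy $1/32$. Abort if an estimate is closer than $3/4$ to the obstacle. Otherwise the true distance exceeds $1/2$, and the next step is safe.

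*Step 2: anchors.* Evaluate the anchors with accuracy $1/\rho$. Abort if an estimated deficit between two anchors of the same cube exceeds $4/\rho$. Otherwise their true deficits are at most $6/\rho$. By Lemma 4, all deficits within each cube are then at most $C_d/\rho$.

*Step 3: filling in.* For consecutive grid points $x-v,x,x+v$, the parallelogram law gives

$$\|g(x+v)-2g(x)+g(x-v)\|^2\le Q(x+v,x-v)\le C_d\gamma.$$

By (11), multilinear interpolation within a grid cell also has squared error at most $C_d\gamma$. Choose $\gamma$ so that both errors are at most $1/32$.

Starting from the corner cell, fill the grid one coordinate direction after another. Linear extrapolation from two estimates predicts the next value with error at most $1/8$. Abort if the prediction is closer than $3/4$ to the obstacle. Otherwise the point is safe, and we evaluate it with accuracy $1/32$. At the end, the interpolant of the estimates has error at most $1/16$. Declare safety if it stays at distance at least $3/4$ from the obstacle, and abort otherwise.

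These steps are safe, and a declaration is correct, for every 1-Lipschitz map. On $g\in\mathcal G_s$, Steps 1 and 3 never abort. The anchor deficits are at most $2sR$, so Step 2 does not abort if $sR\le1/\rho$. Hence the attempt succeeds whenever

$$\rho\le\rho_0:=\min\bigl(s^{-d/(2d+2)},\,k^{d/(d+2)}\bigr).\tag{12}$$

Start with $\rho=k^{d/(d+2)}$ and replace $\rho$ by $\max(1,\rho/2)$ after each abort. Give up if the attempt with $\rho=1$ aborts. There are at most $C_dk^d$ evaluations overall, so the choice $\delta'=\delta/(C_dk^d)$ in (1) suffices. In units of $1+\sigma^2(m+\ln(k/\delta))$, one attempt costs

$$O\bigl((k/R)^d(R+\rho^2)+(k/\rho)^d\bigr)=O\bigl((k/\rho)^d\bigr).$$

The costs up to the first success sum to $O((k/\rho_0)^d)$. Since $F(s)/2\le(k/\rho_0)^d\le F(s)$, the upper bound follows.

*2) Lower bound.* Let $\theta=\sqrt{1-s}$, $c=3k^2$, and $g(a)=(\theta a,c+1)$. Put $\rho=3\rho_0$ and $\eta=4/\rho^2<1/2$. For large $k$ we have $\rho\le k/2$.

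For a center $x$ with $k/2\le\|x\|\le k$, write $r=\|a-x\|$ and define

$$\chi(r)=\min\bigl\{\eta r,\ \bigl(\eta\rho-s(r-\rho)/2\bigr)_+\bigr\},\qquad g_x(a)=\Bigl(\theta a-\chi(r)\frac{a-x}{r},\ \ c+1-2(1-r/\rho)_+\Bigr),$$

extended continuously to $a=x$.

This map is 1-Lipschitz. For $r<\rho$, its derivative has squared norm at most $(\theta-\eta)^2+\eta\le(1-\eta)^2+\eta\le1$. For $r>\rho$, the last component is constant. The radial factor is then $\theta$ or $\theta+s/2\le1$, and the tangential factor $\theta-\chi(r)/r$ lies in $[-1,1]$.

Under $g_x$ the seed is safe, whereas $\|g_x(x)\|^2\le k^2+(c-1)^2<c^2$. A declaration thus has probability at least $1-\delta$ under $g$ and at most $\delta$ under $g_x$. We may assume that the expected number of experiments under $g$ is finite. The chain rule and data processing for relative entropy, as in [19, Lemma 1], give

$$\frac1{2\sigma^2}\,\mathbb E_g\sum_t\|g_x(a_t)-g(a_t)\|^2\ge(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\frac14\ln\frac1\delta,\tag{13}$$

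where $a_t$ is the parameter of experiment $t$. Moreover, with $1/0=\infty$,

$$\|g_x(a)-g(a)\|^2\le4\cdot\mathbf 1\{r\le\rho\}+16\rho^{-2}\,\mathbf 1\{r\le\rho+8/(s\rho)\}.$$

For fixed $a$, the average of the right-hand side over uniformly distributed $x$ is at most

$$C_d\Bigl[(\rho_0/k)^d+\rho_0^{-2}\min\{1,(s\rho_0k)^{-d}\}\Bigr]\le2C_d(\rho_0/k)^d.$$

The last inequality holds in both cases of the minimum in (12). Averaging (13) over $x$ proves the lower bound.

*3) Norm measurements.* The same $g$ satisfies $c+1\le\|g\|\le c+2$ on $\mathcal A$. Use the 1-Lipschitz alternatives

$$g_x(a)=\bigl(0,\ \min\{\|g(a)\|,\ c-1+\|a-x\|\}\bigr).$$

They are safe at the seed and unsafe at $x$. Their norms differ from $\|g\|$ by at most three, and only on $B(x,3)$. Inequality (13) holds with differences of norms, and the squared difference averages to at most $C_dk^{-d}$. This proves the last claim. ∎
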